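\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\FF}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\val}{val}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Common and independent Poisson constraints at high frequency:\\ the role of the filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

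\begin{document}
\maketitle

\begin{abstract}
Two players with opposite interests move a token among finitely many positions. They may act only at the event times of a common Poisson process, or of two independent ones. The rules are fixed, and are normalised so that the game without running payoffs has value zero. The running payoffs are arbitrary integrable progressive processes. We ask whether the value converges as the Poisson rate tends to infinity, and whether the two constraints give the same limit. The answers depend on the filtration. In a filtration generated by L\'evy processes every such game has a limit value, and the two constraints are asymptotically equivalent for all payoffs if and only if they are so for constant payoffs. The same holds in every filtration for games whose Shapley operators have convex fixed point sets and whose constant-payoff values converge at a linear rate. In particular, the constraints are always asymptotically equivalent for switching games with constant costs that satisfy the strict triangle inequality. In general both conclusions fail, even when all martingales are continuous. We give a game for which the constraints are asymptotically equivalent in every L\'evy filtration but not in the filtration of Walsh's Brownian motion, and a game whose value has no limit in a time change of that filtration.
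\end{abstract}

\noindent\textbf{Key words.} Zero-sum game, common Poisson constraint, independent Poisson constraint, penalised backward stochastic differential equation, Walsh's Brownian motion.

\smallskip
\noindent\textbf{AMS subject classifications.} 91A15, 60G40, 60H10, 60G44.

\section{Introduction}

In a game under a Poisson constraint, a player can act only on receiving a signal from a Poisson process of rate $\lambda$. Dupuis and Wang \cite{DW} introduced the constraint for optimal stopping, and Liang and Wei \cite{LW} studied it for optimal switching. With two players there is a modelling choice: the signals may be common, as in Liang and Sun \cite{LS1}, or independent, as in \cite{LS2}. Hobson, Liang and Wang \cite{HLW} asked when the choice matters. For Dynkin games driven by a one-dimensional diffusion they gave conditions under which both constraints lead to the same solution. Roughly, the players should never want to stop at the same time.

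This paper takes up their question for games which continue after a move, and for payoffs with no Markovian structure. The players move a token in a finite set $K$ according to the rules of a finite stochastic game. While the token is at $k$, the minimiser pays the maximiser at a rate given by a stochastic process $f^k$. Since the constraint models a friction, we ask whether the modelling choice still matters when the friction vanishes, that is, as $\lambda\to\infty$.

One must first know whether the value has a limit. For a single stopper it increases with $\lambda$, and Lange and Ralph \cite{LR} identify the limit for general Hunt processes. In a game there is no such monotonicity. For constant payoffs $f\equiv y\in\R^K$ the value converges to a vector $J(y)$, by the semi-algebraic argument of Bewley and Kohlberg \cite{BK}. So the common and independent constraints define two finite-dimensional maps $J^C$ and $J^I$. It is natural to hope that these maps govern the limit for random payoffs too, because the payoffs look frozen on the time scale of the signals.

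We show that whether they do depends on the filtration. Under a normalisation of the rules (Assumption~\ref{ass:zero}) we prove the following.
\begin{enumerate}
\item If the filtration is generated by L\'evy processes, the limit exists for every game and every integrable payoff. The two constraints have the same limit for all payoffs if and only if $J^C=J^I$ (Theorem~\ref{thm:levy}).
\item The same is true in an arbitrary filtration if the ranges of $J^C$ and $J^I$ are convex and the constant-payoff values converge at rate $1/\lambda$ (Theorem~\ref{thm:convex}). For switching games with constant costs and strict triangle inequalities these conditions hold, and $J^C=J^I$ (Theorem~\ref{thm:switch}).
\item There is a game with $J^C=J^I$ whose common and independent values stay apart in the filtration of Walsh's Brownian motion (Theorem~\ref{thm:walsh}). In a time change of that filtration there is a game whose value does not converge (Theorem~\ref{thm:nolimit}).
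\end{enumerate}
In Walsh's filtration every martingale is a stochastic integral against one Brownian motion \cite{BPY}. Thus martingale representation, the property on which the theory of backward stochastic differential equations (BSDEs) is usually built, is not enough for the first result. The obstruction is the triple point. Tsirelson \cite{Ts} proved that Walsh's process cannot live in a Brownian filtration (see also \cite{BEKSY}), and the first and third results together give another proof of his theorem.

Earlier averaging results for games with a fast component, such as those of Altman and Gaitsgory \cite{AG} and Alvarez and Bardi \cite{AB}, are Markovian and rely on ergodicity of the fast dynamics. We assume neither, and ergodicity already fails for Dynkin games. Games with vanishing stage duration (see Sorin \cite{So}) belong to a different regime, in which transition rates stay bounded. For switching games, Hu and Tang \cite{HT} construct an iterated limit in a Brownian filtration, sending one player's penalty parameter to infinity before the other's. Hamad\`ene, Martyr and Moriarty \cite{HMM} prove a verification theorem under the assumption that no loop of switches has zero net cost. In Theorem~\ref{thm:switch} both rates grow together, the filtration is arbitrary and such loops are allowed.

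Our main tool is a comparison principle for limits of sub- and supersolutions which holds in any filtration (Proposition~\ref{prop:limitcomp}). We adapt three ideas from the theory of viscosity solutions: the relaxed limits of Barles and Perthame \cite{BP}, the perturbed test functions of Evans \cite{Ev}, and the sup-convolution of Lasry and Lions \cite{LL}. The principle that convergence of resolvents should govern convergence of evolutions is that of Brezis and Pazy \cite{BrP}. For the use of tame geometry in stochastic games see \cite{BK,BGV}.

Section~\ref{sec:setup} describes the games. Section~\ref{sec:main} proves the comparison principle and the two positive theorems. Section~\ref{sec:examples} treats Dynkin games and switching games, and then gives the counterexamples. Three auxiliary proofs are in the appendix.

\section{Setup}\label{sec:setup}

Let $(\Omega,\F,\FF=(\F_t)_{t\ge0},\Prob)$ satisfy the usual conditions, with $\F_0$ trivial. Fix $r>0$ and a finite set $K$ of positions. For $y\in\R^K$ we write $\max y=\max_k y_k$ and $|y|=\max_k|y_k|$. Vectors are ordered componentwise, and $\one=(1,\dots,1)$. For processes, ``a.e.''\ refers to $dt\otimes d\Prob$.

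At position $k$ the \textsc{sup} and \textsc{inf} players have finite nonempty action sets $\mathsf A_k$ and $\mathsf B_k$. A player who has a signal chooses from this set. A player who has no signal is inactive, which we denote by $\circ$. The action set may contain $\circ$, and if it does not then a move is compulsory. After a pair $(a,b)$ the \textsc{sup} player receives a constant $c(k,a,b)$, and the token moves according to a probability vector $P(\cdot\,|k,a,b)$. The pair $(\circ,\circ)$ has no effect.

Under the \emph{common constraint} both players receive the signals of one Poisson process of rate $\lambda$, and they act simultaneously. Under the \emph{independent constraint} they have independent Poisson processes, each of rate $\lambda$. The signals are independent of $\F_\infty$. The players observe $\FF$, all signals and the past play, and they may randomise.

A \emph{payoff} is an $\R^K$-valued progressive process $f$ with $\|f\|:=\E\int_0^\infty re^{-rt}|f_t|\,dt<\infty$. Let $k_t$ be the position at time $t$, and let $(a_n,b_n)$ be the pair played at the $n$th signal time $T_n$. The \textsc{sup} player maximises, and the \textsc{inf} player minimises,
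\begin{equation}\label{eq:payoff}
\E\Big[\int_0^\infty re^{-rt}f^{k_t}_t\,dt+\sum_{n\ge1}e^{-rT_n}c(k_{T_n-},a_n,b_n)\Big].
\end{equation}

Put $H_k(a,b;y)=c(k,a,b)+\sum_lP(l|k,a,b)y_l$, and define the Shapley operators
\[
\Phi^0_k(y)=\val_{\mathsf A_k\times\mathsf B_k}H_k(a,b;y),\quad
\Phi^1_k(y)=\max_{a\in\mathsf A_k}H_k(a,\circ;y),\quad
\Phi^2_k(y)=\min_{b\in\mathsf B_k}H_k(\circ,b;y),
\]
where $\val$ is the value of a matrix game in mixed strategies. The following normalisation is in force throughout.

\begin{assumption}\label{ass:zero}
$\Phi^0(0)=\Phi^1(0)=\Phi^2(0)=0$.
\end{assumption}

It holds if $c\equiv0$. It also holds if inaction is always allowed and a lone mover bears the cost of the move, so that $c(k,a,\circ)\le0\le c(k,\circ,b)$.

\begin{definition}
A \emph{generator} is a map $G=\mu(\Phi-\mathrm{id})$ on $\R^K$, where $\mu>0$ and $\Phi$ is semi-algebraic and order preserving, with $\Phi(0)=0$ and $\Phi(y+s\one)=\Phi(y)+s\one$ for $s\in\R$. Its \emph{rest set} is $\cE=\{y:G(y)=0\}$.
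\end{definition}

The generators of the two constraints are
\[
G^C=\Phi^0-\mathrm{id},\qquad G^I=\Phi^1+\Phi^2-2\,\mathrm{id}.
\]
Every generator is Lipschitz and satisfies
\begin{equation}\label{eq:Q}
k\in\argmax(y-y')\quad\Longrightarrow\quad G_k(y)\le G_k(y').
\end{equation}
The equation $w-\lambda G(w)=y$ can be written $w=(y+\lambda\mu\Phi(w))/(1+\lambda\mu)$, so it has a unique solution $w=R^\lambda y$. By \eqref{eq:Q},
\begin{equation}\label{eq:R}
\max(R^\lambda y-R^\lambda y')\le\max(y-y').
\end{equation}
The map $(\lambda,y)\mapsto R^\lambda y$ is semi-algebraic, and $|R^\lambda y|\le|y|$. Hence the \emph{limit map}
\[
Jy=\lim_{\lambda\to\infty}R^\lambda y
\]
exists. It is semi-algebraic and satisfies \eqref{eq:R}. It takes values in $\cE$ and fixes each point of $\cE$. We write $J^C$ and $J^I$ for the limit maps of $G^C$ and $G^I$.

Let $f$ be bounded. A bounded c\`adl\`ag adapted process $Y$ is a \emph{solution} for $(\lambda G,f)$ if, for every $k$,
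\begin{equation}\label{eq:BSDE}
Y^k_t+\int_0^t\big(rf^k_s-rY^k_s+\lambda G_k(Y_s)\big)\,ds
\end{equation}
is a martingale. This is an infinite-horizon BSDE. We call $Y$ a \emph{subsolution} if these processes are submartingales, and a \emph{supersolution} if they are supermartingales.

For a special semimartingale $X$, let $\cA(X)$ be its predictable finite variation part. Let $\dot\cA(X)$ be a predictable density of the absolutely continuous part of $\cA(X)$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:max}
Let $X^1,\dots,X^n$ be bounded semimartingales and let $X=\max_iX^i$. Let $\iota$ be a predictable index process with $X^{\iota_t}_{t-}=X_{t-}$. Then $d\cA(X)\ge\sum_i1_{\{\iota=i\}}\,d\cA(X^i)$.
\end{lemma}

\begin{lemma}\label{lem:comp}
(i) If $U$ is a subsolution for $(\lambda G,f)$ and $V$ is a supersolution for $(\lambda G,f')$, then
\[
\max(U_t-V_t)\le\E\Big[\int_t^\infty re^{-r(s-t)}\max(f_s-f'_s)\,ds\,\Big|\,\F_t\Big].
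\]
(ii) The componentwise supremum of countably many subsolutions for $(\lambda G,f)$ is a subsolution, provided that it is bounded and c\`adl\`ag.
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:max} and \eqref{eq:Q}, the bounded process $\theta=\max(U-V)$ satisfies $d\cA(\theta)\ge(r\theta-r\max(f-f'))\,dt$. Multiply by $e^{-rt}$ and integrate.

(ii) Let $U$ be the maximum of finitely many subsolutions $U^i$. Where $U^{i,k}=U^k$ we have $G_k(U^i)\le G_k(U)$ by \eqref{eq:Q}. So $U$ is a subsolution by Lemma~\ref{lem:max}. The countable case follows by bounded convergence.
\end{proof}

\begin{proposition}\label{prop:value}
For bounded $f$ there is a unique solution $Y^\lambda[f]$ for $(\lambda G,f)$, and
\begin{equation}\label{eq:stab}
e^{-rt}\,\E\big|Y^\lambda_t[f]-Y^\lambda_t[f']\big|\le\|f-f'\|.
\end{equation}
Hence $Y^\lambda_t[\cdot]$ extends by continuity to all payoffs. For $G=G^C$ or $G^I$, the game under the corresponding constraint has a value, and $Y^\lambda_0[f]$ is the vector of values indexed by the initial position.
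\end{proposition}

The proof is in the appendix. We write $v^{C,\lambda}$ and $v^{I,\lambda}$ for the two value vectors. For a constant payoff $f\equiv y$ we have $Y^\lambda\equiv R^{\lambda/r}y$, which converges to $Jy$.

\section{Limit values and equivalence of the constraints}\label{sec:main}

\subsection{A comparison principle in the limit}

In this subsection the filtration is arbitrary and $f$ is bounded. We shall use $R^\lambda-J$ to perturb test processes, so we need to apply It\^o's formula to it. This function is not smooth, but the following substitute is enough. It is proved in the appendix.

\begin{lemma}\label{lem:tame}
Let $G$ be a generator. Then $\R^K$ is a countable union of compact sets $S$ with the following property. For all large $\lambda$ there is $\psi^\lambda\in C^2_b(\R^K;\R^K)$ with $\psi^\lambda=R^\lambda-J$ on $S$, and $\|\psi^\lambda\|_{C^2}\to0$ as $\lambda\to\infty$.
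\end{lemma}

\begin{definition}
A \emph{tempered sequence of subsolutions} for $(G,f)$ is a uniformly bounded sequence $(U^m)$ with two properties. First, $U^m$ is a subsolution for $(\lambda_mG,f)$, where $\lambda_m\to\infty$. Second, there is one progressive process $\beta\ge0$, with $\E\int_0^T\beta_t\,dt<\infty$ for all $T$, such that every $U^{m,k}+\int_0^\cdot\beta_t\,dt$ is a submartingale. Tempered sequences of supersolutions are defined symmetrically.
\end{definition}

The \emph{push} of a bounded $\R^K$-valued semimartingale $U$ is the process
\[
\kappa=rU-rf-\dot\cA(U).
\]
The push of a subsolution for $(\lambda G,f)$ is at most $\lambda G(U)$. The next lemma says what remains of this inequality in the limit.

\begin{lemma}\label{lem:key}
Let $(U^m)$ be a tempered sequence of subsolutions for $(G,f)$, and let $\bar U=\limsup_mU^m$. There is a bounded c\`adl\`ag adapted process $U$ such that:
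\begin{enumerate}
\item[(i)] $U=\bar U$ a.e., and $\bar U_t\le U_t$ a.s.\ for every $t$;
\item[(ii)] every $U^k+\int_0^\cdot\beta_t\,dt$ is a submartingale;
\item[(iii)] the push $\kappa$ of $U$ satisfies, a.e., $U\le J(U-h\kappa)$ for all $h>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Step 1: the process $U$. Countable suprema and decreasing limits preserve the submartingale inequality, so $\bar U^k+\int\beta\,dt$ satisfies it. Let $U$ be the right limit of $\bar U$ along the rationals. By \cite[Proposition 1.3.14]{KS}, (ii) holds and $\bar U_t\le U_t$ a.s. Equality holds whenever $t\mapsto\E\bar U_t$ is right-continuous at $t$, hence for all but countably many $t$. This gives (i).

By (ii), the singular part of each $\cA(U^k)$ is increasing. Let $\Sigma$ be the sum of these singular parts. The variation of $\cA(U^k)$ is integrable on bounded intervals. So is the quadratic variation $[U^k]$, by It\^o's formula for $(U^k)^2$. It\^o's formula then gives an increasing predictable process $\Gamma$, integrable on bounded intervals, such that
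\begin{equation}\label{eq:Gamma}
|d\cA(\psi(U))|\le\|\psi\|_{C^2}\,d\Gamma\qquad\text{for all }\psi\in C^2_b(\R^K).
\end{equation}
Choose finite sets $N_n=\{n,n+1,\dots,n'\}$ so that $\max_{m\in N_n}U^m$ is within $2^{-n}$ of $\sup_{m\ge n}U^m$ in the norm $\|\cdot\|$. Then
\begin{equation}\label{eq:finite}
\max_{m\in N_n}U^m\to U\quad\text{a.e.}
\end{equation}

Step 2: a process which tends to zero. Fix a rational $h>0$, a rational vector $q$, a set $S$ from Lemma~\ref{lem:tame} and a nonempty set $I\subseteq K$. For large $n$ put
\[
X^m=U^m-U-\psi^{h\lambda_m}(U-hq),\qquad\Theta^n=\max_{m\in N_n,\ k\in I}X^{m,k}.
\]
The processes $\Theta^n$ are uniformly bounded, and $\Theta^n\to0$ a.e.\ by \eqref{eq:finite}. Let $(m,k)=(m^n_t,k^n_t)$ be a predictable choice of indices attaining $\Theta^n_{t-}$. Lemma~\ref{lem:max} and \eqref{eq:Gamma} give
\[
d\cA(\Theta^n)\ge b^n\,dt-d\Sigma-\delta_n\,d\Gamma,
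\]
where the constants $\delta_n$ tend to $0$ and
\[
b^n=\max\big\{-\beta,\ rU^{m,k}-rf^k-\lambda_mG_k(U^m)\big\}-\dot\cA(U^k).
\]
All the $b^n$ are bounded below by $-\beta-|\dot\cA(U)|$, which is integrable on bounded intervals. Put $b=1\wedge\liminf_nb^n$. For almost every $t$ we have $\Theta^n_t\to0$ a.s. For two such times $s<t$, Fatou's lemma gives
\[
\E\Big[\Sigma_t-\Sigma_s-\int_s^tb_u\,du\,\Big|\,\F_s\Big]\ge0.
\]
By right-continuity $\Sigma-\int b\,dt$ is a submartingale. It is predictable and of finite variation, so it is increasing. Since $\Sigma$ is singular, $b\le0$ a.e.

Step 3: a lower bound for $b^n$. Put $e=U-J(U-hq)$. Take a point $(t,\omega)$ at which
\[
U-hq\in S\qquad\text{and}\qquad\argmax e=I.
\]
After discarding a null set, we may assume that \eqref{eq:finite} holds there and that $U$ and all the $U^m$ are continuous at $t$. For the selected indices $(m,k)$, put $a=R^{h\lambda_m}(U-hq)$. Then
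\[
U^m-a=X^m+e.
\]
We have $X^{m,k}=\Theta^n\to0$, and so $U^{m,k}-U^k\to0$. For $l\in I$ we have $X^{m,l}\le X^{m,k}$ and $e_l=e_k$. For $l\notin I$ we have $\limsup_nX^{m,l}\le0$ and $e_l<e_k$. Therefore $k\in\argmax(U^m-a)$ for large $n$. By \eqref{eq:Q} and the equation defining $a$,
\[
\lambda_mG_k(U^m)\le\lambda_mG_k(a)=q_k+\frac{a_k-U^k}{h}=q_k-\frac{\max e}{h}+o(1).
\]
It follows that $\liminf_nb^n\ge h^{-1}\max e-|\kappa-q|$. By Step 2, at almost every such point
\[
U\le J(U-hq)+h|\kappa-q|\,\one .
\]
There are countably many choices of $(h,q,S,I)$. So, a.e., this inequality holds for all rational $h$ and $q$. Letting $q\to\kappa$ and using the continuity of $J$ gives (iii).
\end{proof}

The map $y\mapsto-G(-y)$ is also a generator, so the lemma has a mirror image. A tempered sequence of supersolutions $(V^m)$ gives a process $V$ with $V=\liminf_mV^m$ a.e.\ and $V_t\le\liminf_mV^m_t$ a.s. The singular part of $\cA(V)$ is decreasing, and the push $\hat\kappa$ of $V$ satisfies $V\ge J(V-h\hat\kappa)$.

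\begin{proposition}\label{prop:limitcomp}
Let $G$ and $\hat G$ be generators with the same limit map. Let $(U^m)$ be a tempered sequence of subsolutions for $(G,f)$, and let $(V^m)$ be a tempered sequence of supersolutions for $(\hat G,f)$. Then the associated processes satisfy $U\le V$. In particular, for every $t$,
\[
\limsup_mU^m_t\le\liminf_mV^m_t\quad\text{a.s.}
\]
\end{proposition}

\begin{proof}
Let $\theta=\max(U-V)$. By Lemma~\ref{lem:key}(iii), its mirror image and \eqref{eq:R} for $J$, we have a.e.
\[
\theta\le\max\big(U-V-h(\kappa-\hat\kappa)\big)\quad\text{for all }h>0.
\]
Taking $h$ small shows that some $k\in\argmax(U-V)$ has $\kappa_k\le\hat\kappa_k$. For this $k$ we have $\dot\cA(U^k-V^k)\ge r\theta$. Let $\iota_t$ be the first index which maximises $\dot\cA(U^k-V^k)_t$ among those attaining $\theta_{t-}$. The singular part of each $\cA(U^k-V^k)$ is increasing, so Lemma~\ref{lem:max} gives $d\cA(\theta)\ge r\theta\,dt$. Thus $e^{-rt}\theta_t$ is a bounded submartingale which tends to $0$. Hence $\theta\le0$.
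\end{proof}

The solutions $Y^\lambda$ need not form a tempered sequence, because $\lambda G(Y^\lambda)\,dt$ can concentrate on a null set of times. The next two subsections deal with this difficulty in different ways.

\subsection{All games in a L\'evy filtration}

We call $\FF$ a \emph{L\'evy filtration} if it is the usual augmentation of the filtration generated by real processes $\xi^1,\xi^2,\dots$, where $(\xi^1,\dots,\xi^N)$ is a L\'evy process for every $N$. This covers any countable independent family of Brownian motions and time-homogeneous Poisson random measures on Euclidean spaces.

\begin{theorem}\label{thm:levy}
Let $\FF$ be a L\'evy filtration.
\begin{enumerate}
\item[(i)] For every generator, every payoff $f$ and every $t$, $Y^\lambda_t[f]$ converges in $L^1$ as $\lambda\to\infty$.
\item[(ii)] The limit depends on the generator only through its limit map.
\end{enumerate}
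In particular, under Assumption~\ref{ass:zero} both $v^{C,\lambda}$ and $v^{I,\lambda}$ converge. Their limits agree for every payoff if and only if $J^C=J^I$.
\end{theorem}

\begin{proof}
Step 1: a dense class of payoffs. Apply to the jumps of each $\xi^i$ a bounded, continuous, strictly increasing map which is the identity on $[-1,1]$. This preserves the filtration and the L\'evy property, so we may assume that the jumps are bounded. Put $\xi^0_t=t$ and, for integers $i,j\ge0$,
\[
Z^{ij}_t=\int_0^te^{-j(t-s)}\,d\xi^i_s=\xi^i_t-j\int_0^te^{-j(t-s)}\xi^i_s\,ds.
\]
By the Weierstrass approximation theorem, $t$ and the paths of the $\xi^i$ on $[0,t]$ are measurable functions of $(Z^{ij}_t)_{i,j}$. Every progressive process agrees a.e.\ with a predictable one, and hence with a measurable function of these variables. Therefore the payoffs
\[
f_t=\varphi(Z_t),\qquad Z=(Z^{ij})_{0\le i,j\le N},\qquad\varphi\text{ bounded and Lipschitz},
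\]
are dense for $\|\cdot\|$. The estimate \eqref{eq:stab} is uniform in $\lambda$ and $G$, so it suffices to treat such an $f$.

Write $|\cdot|_2$ for the Euclidean norm and $\ell$ for a Lipschitz constant of $\varphi$. We have
\[
dZ_t=(b-\Lambda Z_t)\,dt+dM_t,
\]
where $b$ is a constant vector, $\Lambda$ is a nonnegative diagonal matrix, and $M$ is a L\'evy martingale with $\E|M_t|_2^2=\gamma t$ for some $\gamma<\infty$. The same Markov process started at $a$ is $Z^a_t=Z_t+e^{-\Lambda t}a$. Put $v^\lambda(a)=Y^\lambda_0[\varphi(Z^a)]$. Applying the Markov property in the iteration \eqref{eq:picard} which constructs the solution, we get $Y^\lambda_t[\varphi(Z^a)]=v^\lambda(Z^a_t)$. By Lemma~\ref{lem:comp}(i), $v^\lambda$ is $\ell$-Lipschitz and $|v^\lambda|\le\sup|\varphi|$.

Step 2: subsolutions close to $Y^\lambda$. Fix $\epsilon>0$ and define
\[
u^\lambda_k(z)=\sup_a\Big\{v^\lambda_k(z+a)-\frac{|a|_2^2}{2\epsilon}\Big\}-\frac{\ell^2\epsilon}2 .
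\]
Then $v^\lambda-\frac12\ell^2\epsilon\one\le u^\lambda\le v^\lambda$. For a vector $a$ put
\[
p^a_t=\frac{|e^{-\Lambda t}a|_2^2}{2\epsilon}+\frac{\ell^2\epsilon}2 .
\]
This function of $t$ is nonincreasing, and $\varphi(Z^a_t)-p^a_t\one\le\varphi(Z_t)$. Since $G$ is unchanged by adding multiples of $\one$, it follows from \eqref{eq:BSDE} that $v^\lambda(Z^a)-p^a\one$ is a subsolution for $(\lambda G,f)$. The matrix $e^{-\Lambda t}$ is invertible, so the supremum of these processes over rational $a$ is exactly $u^\lambda(Z)$. By Lemma~\ref{lem:comp}(ii), $u^\lambda(Z)$ is a subsolution for $(\lambda G,f)$.

Step 3: these subsolutions are tempered. Each $u^\lambda_k$ is $\ell$-Lipschitz, and $u^\lambda_k(z)+|z|_2^2/(2\epsilon)$ is convex. Mollification preserves both properties. Apply It\^o's formula to the mollified functions and pass to the uniform limit. This shows that $u^\lambda_k(Z)+\int\beta\,dt$ is a submartingale for
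\[
\beta_t=\ell\,|b-\Lambda Z_t|_2+\frac{\gamma}{2\epsilon},
\]
and $\beta$ does not depend on $\lambda$.

Step 4: conclusion. Let $\hat G$ have the same limit map as $G$, and let $\hat Y^\lambda$ be its solutions. The symmetric construction gives tempered supersolutions within $\ell^2\epsilon/2$ of $\hat Y^\lambda$. For any sequences $\lambda_m\to\infty$ and $\lambda'_m\to\infty$, Proposition~\ref{prop:limitcomp} yields
\[
\limsup_mY^{\lambda_m}_t\le\liminf_m\hat Y^{\lambda'_m}_t+\ell^2\epsilon\one\quad\text{a.s.}
\]
Let $\epsilon\to0$, and then exchange the two sequences. Both converge a.s.\ and boundedly to the same limit. Taking $\hat G=G$ gives (i), and the general case gives (ii). Constant payoffs show that $J^C=J^I$ is necessary in the last assertion.
\end{proof}

\begin{remark}
The equality $J^C=J^I$ is a first-order statement about finitely many real numbers. For rational rules it is therefore decidable, by Tarski's theorem. Theorem~\ref{thm:levy} also holds for any subfiltration of a L\'evy filtration whose martingales remain martingales in the larger one, since \eqref{eq:BSDE} then has the same solution in both.
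\end{remark}

\subsection{Convex rest sets in an arbitrary filtration}

We call a generator \emph{regular} if $R^\lambda y-Jy=O(1/\lambda)$ for every $y$. The generator $G^I$ is always regular. Indeed, it is piecewise affine, so for large $\lambda$ the bounded function $\lambda\mapsto R^\lambda y$ is rational.

\begin{theorem}\label{thm:convex}
Let $\FF$ be arbitrary, and let $G$ be a regular generator with a convex rest set. Then $Y^\lambda_t[f]$ converges in $L^1$ for every payoff $f$ and every $t$. Among such generators, the limit depends only on the limit map.

In particular, suppose that $G^C$ is regular and that $G^C$ and $G^I$ have convex rest sets. Then both values converge, and their limits agree for every payoff if and only if $J^C=J^I$.
\end{theorem}

\begin{proof}
By \eqref{eq:stab} we may assume that $|f|\le B$ for a constant $B$.

Step 1: a candidate built from $J$ alone. The map $\tilde G=J-\mathrm{id}$ is a generator. If $w=R^\lambda y$ and $0<s\le1$, then $w=R^{s\lambda}(sy+(1-s)w)$. In the limit, $J(sy+(1-s)Jy)=Jy$. Hence the resolvent of $\tilde G$ is $y\mapsto(y+\lambda Jy)/(1+\lambda)$, and its limit map is $J$.

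Let $\tilde Y^\lambda$ be the solution for $(\lambda\tilde G,f)$. Then $|\tilde Y^\lambda|\le B$. By \eqref{eq:picard},
\[
\tilde Y^\lambda_t=\frac{r}{r+\lambda}\,x+\frac{\lambda}{r+\lambda}\,z,
\]
where $x$ is a conditional average of values of $f$ and $z$ is a conditional average of values of $J(\tilde Y^\lambda)$. Since $\cE$ is closed and convex, $z\in\cE$. Therefore
\[
\lambda|\tilde G(\tilde Y^\lambda_t)|\le2\lambda|\tilde Y^\lambda_t-z|\le4rB .
\]
So $(\tilde Y^m)_{m\ge1}$ is tempered both as a sequence of subsolutions and as a sequence of supersolutions, with $\beta=6rB$. By Proposition~\ref{prop:limitcomp} and Lemma~\ref{lem:key}(i), the associated processes $U$ and $V$ coincide. Call this process $Y$. By Lemma~\ref{lem:key} and its mirror image, $\cA(Y)$ is absolutely continuous, the push $\kappa$ of $Y$ is bounded, and
\begin{equation}\label{eq:strong}
Y=J(Y-\kappa)\quad\text{a.e.}
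\end{equation}
In particular $G(Y)=0$ a.e.

Step 2: a corrector. By regularity and semi-algebraicity, $\chi(y)=\lim_\lambda\lambda(R^\lambda y-Jy)$ exists for every $y$. Put $w=\chi(Y-\kappa)$. Since $G$ is Lipschitz, \eqref{eq:strong} gives, a.e.,
\[
\lambda G(Y+w/\lambda)=\lambda G\big(R^\lambda(Y-\kappa)\big)+o(1)=R^\lambda(Y-\kappa)-(Y-\kappa)+o(1)\longrightarrow\kappa .
\]
Fix $\epsilon>0$, and choose $N$ with $\|\kappa1_{\{|w|>N\}}\|<\epsilon$. Averaging $w1_{\{|w|\le N\}}$ over a short interval of past times gives a bounded adapted process $w'$ with a bounded time derivative and with $\|w'-w1_{\{|w|\le N\}}\|<\epsilon$.

The process $Y+w'/\lambda$ is the solution for $(\lambda G,f^\lambda)$, where
\[
r(f^\lambda-f)=\kappa-\lambda G(Y+w'/\lambda)+(rw'-\dot w')/\lambda .
\]
If $C$ is a Lipschitz constant of $G$, then $|\lambda G(Y+w'/\lambda)|\le C|w'|$ a.e. Fatou's lemma for bounded sequences now gives $\limsup_\lambda r\|f^\lambda-f\|\le(1+C)\epsilon$. Since $\epsilon$ is arbitrary, \eqref{eq:stab} shows that $Y^\lambda_t[f]\to Y_t$ in $L^1$.
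\end{proof}

\section{Two examples and two counterexamples}\label{sec:examples}

\subsection{Dynkin games}

Take one live position and two absorbing positions. Stopping by the \textsc{sup} player leads to the first absorbing position, and stopping by the \textsc{inf} player leads to the second. A tie leads to the first with probability $\pi$. The convention in the main part of \cite{HLW} is $\pi=1$.

Let the constant payoffs at the three positions be $y$, $l$ and $u$, and let $w$ be the live coordinate. If $l\le u$, then the live component of both generators is $(l-w)^+-(w-u)^+$. Both limit maps give the median of $l$, $y$ and $u$. If $l>u$, then $J^I$ gives $(l+u)/2$. Under the common constraint it is then a saddle point for both players to stop, so $J^C$ gives $\pi l+(1-\pi)u$.

Thus $J^C=J^I$ exactly when $\pi=1/2$. By Theorem~\ref{thm:levy}, in a L\'evy filtration independent signals are asymptotically the same as common signals with ties broken by a fair coin.

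\subsection{Switching games}

Here a position is a pair $(i,j)$ of modes. The \textsc{sup} player may change $i$ to $k$ at cost $g_{ik}$, and the \textsc{inf} player may change $j$ to $l$ at cost $\bar g_{jl}$. Keeping the current mode is allowed and is free. Thus
\begin{gather*}
\Phi^0_{ij}(y)=\val_{k,l}\,(y_{kl}-g_{ik}+\bar g_{jl}),\\
\Phi^1_{ij}(y)=\max_k(y_{kj}-g_{ik}),\qquad\Phi^2_{ij}(y)=\min_l(y_{il}+\bar g_{jl}).
\end{gather*}
We impose the same conditions on the costs as Hu and Tang \cite{HT}.

\begin{assumption}\label{ass:costs}
$g_{ii}=0$, $g_{ik}>0$ for $i\ne k$, and $g_{ik}+g_{kk'}>g_{ik'}$ whenever $i\ne k$ and $k\ne k'$. The same holds for $\bar g$.
\end{assumption}

\begin{theorem}\label{thm:switch}
Suppose that Assumption~\ref{ass:costs} holds. In every filtration and for every payoff, $v^{C,\lambda}$ and $v^{I,\lambda}$ converge to the same limit.
\end{theorem}

\begin{proof}
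We verify the hypotheses of Theorem~\ref{thm:convex} and show that $J^C=J^I$.

Step 1: the rest sets. The functions $d_1(y)=\max(\Phi^1y-y)$, $d_2(y)=\max(y-\Phi^2y)$ and $d=d_1\vee d_2$ are convex and nonnegative. The triangle inequality for $g$ gives $d_1(\Phi^0y)=d_1(\Phi^1y)=0$. Also $y_{kl}-g_{ik}\le y_{il}+d_1(y)$ for all $l$, so $d_1(\Phi^2y)\le d_1(y)$. The symmetric statements hold for $d_2$.

If $G^C(y)=0$, then $d(y)=d(\Phi^0y)=0$. If $G^I(y)=0$, then $y=\frac12(\Phi^1y+\Phi^2y)$, so $d(y)\le\frac12d(y)$. Conversely, $\Phi^2\le\Phi^0\le\Phi^1$, so both generators vanish where $d=0$. Both rest sets therefore equal the convex set $\{d=0\}$.

Step 2: tight switches. Fix $y$. Let $w=w^\lambda$ solve $w-\lambda G^C(w)=y$, and let $z=J^Cy$. Since $w=(y+\lambda\Phi^0w)/(1+\lambda)$, we have $d(w)=O(1/\lambda)$.

Call a switch from $i$ to $k\ne i$ \emph{tight} at $(i,j)$ if $z_{kj}-g_{ik}=z_{ij}$. Define tight switches of the \textsc{inf} player in the same way. Call a position \emph{contested} if both players have a tight switch there. Since $d(z)=0$, the strict triangle inequality rules out two consecutive tight switches by the same player. Hence no tight switch leads to a contested position.

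Step 3: uncontested positions. Suppose that the \textsc{inf} player has no tight switch at $(i,j)$. Then there is $\gamma>0$ such that $w_{il}+\bar g_{jl}\ge w_{ij}+\gamma$ for all $l\ne j$ and all large $\lambda$. So
\[
G^I_{ij}(w)=\Delta:=\Phi^1_{ij}(w)-w_{ij}\in[0,d(w)],\qquad G^C_{ij}(w)\le\Delta .
\]
In the matrix game, let the \textsc{sup} player keep mode $i$ with probability $\eta=d(w)/\gamma$, and otherwise choose a mode attaining $\Phi^1_{ij}(w)$. Against $j$ this yields $w_{ij}+(1-\eta)\Delta$. Against $l\ne j$ it yields at least
\[
w_{ij}+(1-\eta)(\Delta-d(w))+\eta\gamma\ge w_{ij}+(1-\eta)\Delta .
\]
Thus $G^C_{ij}(w)-G^I_{ij}(w)=O(\lambda^{-2})$. By symmetry this holds at every uncontested position.

Step 4: contested positions. At a contested position $(i,j)$ put
\[
a=\max_{k\ne i}(w_{kj}-g_{ik}),\qquad b=\min_{l\ne j}(w_{il}+\bar g_{jl}).
\]
Both tend to $z_{ij}$. So does the solution $x$ of
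\[
x-\lambda\big[(a-x)^+-(x-b)^+\big]=y_{ij}.
\]
Let $w'$ be obtained from $w$ by replacing each contested coordinate with the corresponding $x$. Near $z$ only tight switches affect $G^I$, and none of them leads to a contested position. Hence $w'-\lambda G^I(w')=y+O(1/\lambda)$.

By \eqref{eq:R} and the regularity of $G^I$, we get $w'=J^Iy+O(1/\lambda)$. Therefore $J^Cy=z=J^Iy$, and $w=z+O(1/\lambda)$ at uncontested positions. At a contested position it follows that $a$ and $b$ equal $z_{ij}+O(1/\lambda)$. Finally $a-d(w)\le w_{ij}\le b+d(w)$, so $G^C$ is regular.
\end{proof}

\subsection{Equivalence can depend on the filtration}

The tripod consists of three half-lines joined at an origin. We write $(x,j)$ for the point at distance $x$ on ray $j$. Walsh's Brownian motion $W=(\rho,j)$ starts at the origin, has a reflected Brownian motion $\rho$ as its radial part, and chooses the ray of each excursion uniformly at random.

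Let $w$ be continuous on the tripod and $C^2$ on each closed ray, with outward slopes at the origin which sum to zero. Then
\begin{equation}\label{eq:FS}
w(W_t)-\frac12\int_0^tw''(W_s)\,ds
\end{equation}
is a local martingale in the filtration of $W$ \cite{BPY,FS}. We say that $\FF$ \emph{carries} $W$ if $W$ is adapted and all these processes are $\FF$-local martingales.

\begin{theorem}\label{thm:walsh}
There is a game with ten positions, $c\equiv0$ and $J^C=J^I$ which has the following property. In every filtration which carries Walsh's Brownian motion there is a payoff with values in $[0,1]^K$ such that, for every initial position $k$,
\[
\liminf_{\lambda\to\infty}v^{C,\lambda}_k\ge\frac{11}{20},\qquad
\limsup_{\lambda\to\infty}v^{I,\lambda}_k\le\frac9{20}.
\]
\end{theorem}

The idea is that the players take turns at guessing the ray along which $W$ will escape, with a random delay between turns. Constant payoffs detect only the mean of the delay. The chance that the decisive excursion begins during a delay depends instead on the local time at the origin, which scales like the square root of the delay.

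\begin{proof}
Step 1: the game. The positions are $A_1,A_2,A_3$, $B_1,B_2,B_3$, $C$, $C'$, $D$ and $D'$. Let $\epsilon=1/256$. For $\delta,\delta'\in(0,1]$ define $G=G^{\delta,\delta'}$ by
\begin{align*}
G_{A_i}&=\big(\delta y_{C'}+(1-\delta)y_C-y_{A_i}\big)^+,&
G_{B_i}&=-\big(y_{B_i}-\delta'y_{D'}-(1-\delta')y_D\big)^+,\\
G_{C'}&=\epsilon\delta\,(y_C-y_{C'}),&
G_{D'}&=\epsilon\delta'(y_D-y_{D'}),\\
G_C&=\min_iy_{B_i}-y_C,&
G_D&=\max_iy_{A_i}-y_D.
\end{align*}
The \textsc{sup} player owns $A_i$, $C'$ and $D$. At $A_i$ the owner may hold the token or release it. If released, it goes to $C'$ with probability $\delta$, and otherwise to $C$. At $C'$ the owner has one compulsory move, which leads to $C$ with probability $\epsilon\delta$ and otherwise has no effect. At $D$ the owner must send the token to one of the $A_i$. The \textsc{inf} player owns the other positions, with symmetric rules.

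At each position the opponent of the owner has one compulsory action, which does nothing by itself. A lone move by the owner uses the parameters $(\delta,\delta')=(1,\epsilon)$. A move which coincides with the opponent's action uses $(\epsilon,1)$. Thus $G^C=G^{\epsilon,1}$ and $G^I=G^{1,\epsilon}$.

Step 2: the limit maps agree. Let $w-\lambda G^{\delta,\delta'}(w)=y$. Define $w'$ by
\[
w'_{C'}=\delta w_{C'}+(1-\delta)w_C,\qquad w'_{D'}=\delta'w_{D'}+(1-\delta')w_D,
\]
leaving the other coordinates unchanged. Then $G^{1,1}(w')=G^{\delta,\delta'}(w)$. The equations at $C'$ and $D'$ give $w'-w=O(1/\lambda)$. So $w'-\lambda G^{1,1}(w')=y+O(1/\lambda)$. By \eqref{eq:R}, every $G^{\delta,\delta'}$ has the same limit map as $G^{1,1}$.

Step 3: the payoff. Let $F^j$ be the indicator vector of the set $\{A_j,D,D'\}\cup\{B_i:i\ne j\}$. Let $\sigma$ be the first time at which $\rho$ reaches $x_*=(10r)^{-1/2}$, so that $r\,\E\sigma=1/10$. Put
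\[
f_t=\tfrac12\one\quad(t<\sigma),\qquad f_t=F^{j_\sigma}\quad(t\ge\sigma).
\]
Exchange the letters $A$ and $B$, exchange $C$ and $D$, and replace $y$ by $\one-y$. This preserves $f$ and exchanges the equations for $G^C$ and $G^I$. It therefore suffices to prove the lower bound for $v^{C,\lambda}$.

Step 4: a subsolution. Define $w(x,j)\in\R^K$ as follows, where $i\ne j$:
\begin{align*}
w_{A_j}&=2x,& w_{A_i}&=2-3x-2e^{-x},\\
w_{B_j}&=8-3x,& w_{B_i}&=2x+8e^{-x/16},\\
w_C&=8-3x-3e^{-x},& w_{C'}&=5-3x-3\epsilon^{-1}e^{-\epsilon x},\\
w_D&=2x+2e^{-x},& w_{D'}&=2x+32e^{-x/16}.
\end{align*}
Each coordinate is continuous on the tripod, and its three slopes at the origin sum to zero. Also $w(x,j)=x(5F^j-3\one)+O(1)$. We claim that
\begin{equation}\label{eq:cellsub}
w''+G^C(w)\ge0 .
\end{equation}
\begin{itemize}
\item At $A_j$ both terms are nonnegative.
\item At $A_i$ we have $\epsilon w_{C'}+(1-\epsilon)w_C\ge2-3x$. So $G^C_{A_i}\ge2e^{-x}=-w''_{A_i}$.
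\item We have $w_{B_j}\le w_{B_i}\le w_{D'}$. So $G^C$ vanishes at the positions $B_1,B_2,B_3$, where $w''\ge0$.
\item At $C$ and $D$ we have $G^C_C=3e^{-x}=-w''_C$ and $G^C_D\ge-2e^{-x}=-w''_D$.
\item At $C'$ we have $G^C_{C'}=\epsilon^2(w_C-w_{C'})\ge3\epsilon e^{-\epsilon x}=-w''_{C'}$.
\item At $D'$ we have $G^C_{D'}\ge-32\epsilon e^{-x/16}=-w''_{D'}$.
\end{itemize}
Let $\eta=(2\lambda)^{-1/2}$ and put
\[
U_t=\frac35\one+\frac{\eta}{5x_*}\,w\big(\rho_{t\wedge\sigma}/\eta,\ j_{t\wedge\sigma}\big).
\]
The map $G^C$ is positively homogeneous, and $1/(2\eta)=\lambda\eta$. By \eqref{eq:FS} and \eqref{eq:cellsub}, the drift of $U$ before $\sigma$ is at least $-\lambda G^C(U)$. After $\sigma$ the process is constant, and
\[
\lambda G^C(U)\ge-\frac{\lambda\eta}{5x_*}\,w''(x_*/\eta,j_\sigma),
\]
where the right side tends to $0$ as $\lambda\to\infty$. So $U$ is a subsolution for $(\lambda G^C,\hat f)$ with $\hat f=U+o(1)\one$, uniformly in $(t,\omega)$.

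Now $U_0=\frac35\one+O(\eta)$. Before $\sigma$ we have $U\le\one+O(\eta)$, and after $\sigma$ we have $U=f+O(\eta)$. Lemma~\ref{lem:comp}(i) gives
\[
v^{C,\lambda}_k\ge\frac35-\frac12\,r\,\E\sigma-o(1)=\frac{11}{20}-o(1).\qedhere
\]
\end{proof}

Theorems~\ref{thm:levy} and~\ref{thm:walsh} cannot apply to the same filtration. We recover the following form of Tsirelson's theorem \cite{Ts}.

\begin{corollary}
No L\'evy filtration carries Walsh's Brownian motion.
\end{corollary}

\subsection{The limit can fail to exist}

\begin{theorem}\label{thm:nolimit}
There are a game with six positions and $c\equiv0$, a filtration in which all martingales are continuous, and a bounded payoff, such that $v^{C,\lambda}_k$ has no limit as $\lambda\to\infty$, for any initial position $k$.
\end{theorem}

\begin{proof}
Step 1: the game. The positions are $A_1,A_2,A_3$ and $B_1,B_2,B_3$. At $A_i$ the \textsc{sup} player holds or releases the token, while the \textsc{inf} player names the position $B_l$ to which it goes if released. At $B_i$ the roles are reversed, but a release succeeds only with probability $1/2$. The generator $G=G^C$ is
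\[
G_{A_i}=\big(\min_ly_{B_l}-y_{A_i}\big)^+,\qquad G_{B_i}=-\tfrac12\big(y_{B_i}-\max_ly_{A_l}\big)^+ .
\]
Write $[s_1,s_2,s_3,s_4]^j$ for the vector with entries $s_1$ at $A_j$, $s_2$ at the other $A_i$, $s_3$ at $B_j$ and $s_4$ at the other $B_i$. Put $F^j=[7,1,0,6]^j$. Consider the equation
\begin{equation}\label{eq:cell}
F^j-\alpha\one-(z^j-\bar z)+\nu\,G(z^j)=0,\qquad\bar z=\tfrac13(z^1+z^2+z^3).
\end{equation}
Substitution shows that it holds in each of the two cases
\begin{align*}
\nu&=1,&\alpha&=\tfrac{18}5,& z^j&=\big[0,-\tfrac{51}{10},-\tfrac{21}5,\tfrac65\big]^j;\\
\nu&=2,&\alpha&=\tfrac{25}7,& z^j&=\big[0,-\tfrac{36}7,-\tfrac{33}7,\tfrac9{14}\big]^j.
\end{align*}

Step 2: the filtration and the payoff. Let $W$ be Walsh's Brownian motion in its own filtration, stopped at the first time $\sigma$ at which $\rho=1$. Let $L^x$ be the occupation density of $\rho$, so that $\E L^x_\sigma=2(1-x)$ for $0<x<1$. Put $x_n=2^{-n^2}$ and $\gamma=1/(1000r)$, and define a measure on $(0,1)$ by
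\[
m(dx)=\gamma\Big(x\,dx+\sum_{n\ge1}x_n\,\delta_{x_n}(dx)\Big).
\]
The clock $t\mapsto\int L^x_t\,m(dx)$ is continuous and strictly increasing on $[0,\sigma]$. Let $\zeta$ be its terminal value. Time-change $W$ and its filtration by the inverse clock, held at $\sigma$ after time $\zeta$, to obtain $X$ and $\FF$. The time change is continuous, so all $\FF$-martingales are continuous by \cite{BPY}. We have $\E\zeta\le2m((0,1))\le2.2\gamma$. Put
\[
f_t=\tfrac72\one\quad(t<\zeta),\qquad f_t=F^{j_\sigma}\quad(t\ge\zeta).
\]

Step 3: approximate solutions. Take either solution of \eqref{eq:cell}, and put $\lambda_n=\nu/(2\gamma x_n^2)$. Define a continuous function $w$ on the tripod as follows. On ray $j$ it is affine from $\alpha\one+x_n\bar z$ at the origin to $\alpha\one+x_nz^j$ at distance $x_n$. Beyond $x_n$ it has slope $F^j-\alpha\one$.

The slopes at the origin sum to zero. By \eqref{eq:cell}, the slope on ray $j$ jumps by $-\nu G(z^j)$ at $x_n$. Write $\varrho$ for the radial part of $X$. Each unit of local time at $x_n$ takes time $\gamma x_n$ on the new clock. Hence \eqref{eq:FS} and Tanaka's formula show that $w(X)$ has drift
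\[
-\frac{\nu\,G(z^j)}{2\gamma x_n}\,1_{\{\varrho=x_n\}}=-\lambda_nG(w(X))\,1_{\{\varrho=x_n\}},
\]
where $j$ is the current ray. So $w(X)$ is the solution for $(\lambda_nG,\hat f)$, where
\[
\hat f=w(X)-r^{-1}\lambda_nG(w(X))\,1_{\{\varrho\ne x_n\}} .
\]

We have $w(x,j)=(1-x)\alpha\one+xF^j+O(x_n)$ uniformly on $0\le x\le1$. Also $G$ is positively homogeneous and vanishes near each $F^j$. So there is a constant $C$ such that $G(w)=0$ for $x\ge Cx_n$, and $G(w)=O(x_n)$ everywhere. For large $n$ we have $Cx_n<x_{n-1}$. The second term of $\hat f$ then has norm at most a constant times
\[
\lambda_nx_n\,m\big((0,Cx_n)\setminus\{x_n\}\big)=O\big(x_n+x_{n+1}/x_n\big)\longrightarrow0 .
\]
Moreover $|w(X)-f|\le\frac721_{\{t<\zeta\}}+O(x_n)$. By \eqref{eq:stab},
\[
\limsup_n\big|v^{C,\lambda_n}-\alpha\one\big|\le\tfrac72\,r\,\E\zeta\le0.0077 .
\]
The two values of $\alpha$ differ by $1/35$, which exceeds $2\times0.0077$. So no coordinate of $v^{C,\lambda}$ converges.
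\end{proof}

\begin{remark}
The counterexamples show that the hypothesis on the filtration in Theorem~\ref{thm:levy} cannot be dropped. Their generators are piecewise affine, and hence regular, so convexity cannot be dropped from Theorem~\ref{thm:convex} either. We do not characterise all the filtrations in which the conclusions of Theorem~\ref{thm:levy} hold.
\end{remark}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
If $N$ is a nonnegative semimartingale, then $\int1_{\{N_-=0\}}\,dN$ is increasing. This is the Meyer--Tanaka formula for $N^+$; see \cite[Section IV.7]{Pr}. Apply it to $N=X-X^i$. Since $N_-=0$ on $\{\iota=i\}$, the process $\int1_{\{\iota=i\}}\,d(X-X^i)$ is increasing. Sum over $i$ and take predictable finite variation parts.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Write $G=\mu(\Phi-\mathrm{id})$. For bounded processes, the martingale property of \eqref{eq:BSDE} is equivalent to
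\begin{equation}\label{eq:picard}
Y_t=\E\Big[\int_t^\infty e^{-(r+\mu\lambda)(s-t)}\big(rf_s+\mu\lambda\Phi(Y_s)\big)\,ds\,\Big|\,\F_t\Big].
\end{equation}
The right side is a contraction in the essential supremum norm, so there is a unique bounded solution. The estimate \eqref{eq:stab} follows from Lemma~\ref{lem:comp}(i).

The verification is Shapley's argument \cite{Sh}. Under the common constraint $\mu=1$ and $\Phi=\Phi^0$. Under the independent constraint the merged signals have rate $2\lambda$, and each belongs to either player with probability $1/2$. In that case $\mu=2$ and $\Phi=(\Phi^1+\Phi^2)/2$. In both cases the time to the next signal is exponential with rate $\mu\lambda$, independently of $\F_\infty$ and of the past play.

Let the \textsc{sup} player, on each signal $T_n$, use an optimal mixed action in the one-stage game with continuation vector $Y_{T_n}$. This action can be chosen as a Borel function of that vector. Let $\Pi_n$ be the payoff accumulated up to and including $T_n$, plus $e^{-rT_n}Y^{k_{T_n}}_{T_n}$. By \eqref{eq:picard}, $(\Pi_n)$ is a submartingale against every strategy of the opponent. Letting $n\to\infty$ shows that \eqref{eq:payoff} is at least $Y_0^{k_0}$. The argument for the \textsc{inf} player is symmetric.

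Finally, replacing $f$ by $f'$ changes \eqref{eq:payoff} by at most $\|f-f'\|$, for every pair of strategies. So the conclusion extends to unbounded payoffs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
We use three standard facts \cite{vdD}. Sets defined from semi-algebraic sets by first-order formulas are semi-algebraic. For each $p$, a semi-algebraic set is a finite union of $C^p$ cells, on each of which given semi-algebraic functions are $C^p$. A nonempty semi-algebraic set $N$ satisfies $\dim(\overline N\setminus N)<\dim N$.

Let $O\subseteq\R^d$ be a nonempty open semi-algebraic set, with $d\ge1$. Let $g:O\times(0,1)\to\R^K$ be semi-algebraic, with $g(x,\tau)\to0$ as $\tau\downarrow0$ for each $x$. Call an open ball in $O$ \emph{good} if $g(\cdot,\tau)$ is $C^2$ on it for small $\tau$ and tends to $0$ in $C^2$ on it. We claim that a good ball exists.

Outside a semi-algebraic set $N$ of dimension at most $d$, the function $g$ is $C^3$, and each component of $\partial_\tau\partial_x^\alpha g$ with $|\alpha|\le2$ has locally constant sign. The set $\overline N\cap(O\times\{0\})$ has dimension less than $d$. So some cylinder $B\times(0,\tau_0)$, with $B$ a ball, misses $N$.

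On this cylinder each component of $\partial_x^\alpha g$ is monotone in $\tau$. It therefore converges as $\tau\downarrow0$ to a semi-algebraic function of $x$ with values in $[-\infty,\infty]$. After shrinking $B$, each of these limits is either finite and continuous, or identically $+\infty$, or identically $-\infty$. By Dini's theorem the convergence is uniform on a smaller ball. If $\partial_x^\alpha g\to0$ uniformly and $|\alpha|\le1$, then integration along short segments shows that the limit of $\partial_{x_i}\partial_x^\alpha g$ is also $0$. The claim follows by induction on $|\alpha|$.

The union $O'$ of the good balls is open and semi-algebraic. By the claim, applied to every ball in $O$, it is dense in $O$. Hence $\dim(O\setminus O')<d$.

We now show, by induction on its dimension, that every semi-algebraic subset of $\R^K$ is covered by countably many sets $S$ as in the lemma. For a single point take $\psi^\lambda$ constant. A $C^2$ cell of dimension $d\ge1$ has the form $\phi(O)$, where $O\subseteq\R^d$ is open and $\phi$ is a semi-algebraic $C^2$ map with $\Pi\circ\phi=\mathrm{id}$ for a coordinate projection $\Pi$. Apply the preceding argument to
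\[
g(x,\tau)=(R^{1/\tau}-J)(\phi(x)).
\]
The set $O'$ is a countable union of closed balls $B$, each contained in a good ball. For $S=\phi(B)$, take a smooth cutoff $\chi$ which equals $1$ on $B$ and has compact support in that good ball, and put
\[
\psi^\lambda(y)=\chi(\Pi y)\,g(\Pi y,1/\lambda).
\]
This function has the required properties. The remaining set $\phi(O\setminus O')$ has dimension less than $d$, so the induction hypothesis applies to it.
\end{proof}

\end{document}
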